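# The Factor 1/2 for MAX-k-DIRECTED-CUT Is Optimal Unless NP Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ageev, Hassin and Sviridenko (2001) approximated MAX-k-DIRECTED-CUT within the factor 1/2 for every $k$. Semidefinite programming does better on nearly balanced instances, but has given no better factor valid for all $k$. We prove that no polynomial-time algorithm achieves $1/2+\varepsilon$, unless NP has subexponential algorithms. This holds already when $k/n$ is a sufficiently small constant. Under the same assumption we determine the optimal factor for a continuum of partitioning problems. If an edge inside the chosen set pays $a_1$, an edge leaving it pays $a_2>0$, and other edges pay nothing, then the best factor valid for all $k$ is $a_2/(a_2+|a_1-a_2|)$. The main tool is a subexponential reduction from 3SAT to the problem of telling whether a bipartite graph is a good sampler or has a fairly large set with few neighbors. Neither the Unique Games Conjecture nor the Small-Set Expansion Hypothesis is used.

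**Keywords:** maximum graph partitioning, directed cut, approximation factor, hardness of approximation

## 1. Introduction

Let $G=(V,E)$ be a loopless directed graph on $n$ vertices with non-negative edge weights $\omega_{ij}$, and let $0<\sigma:=k/n<1$. We study the following problems:

- MAX-k-DIRECTED-CUT: find a set $S$ of $k$ vertices for which the edges leaving $S$ have the largest total weight.
- The general maximization problem: find a set $S$ of $k$ vertices of largest payoff. Per unit of weight, an edge pays $a_1$ if it lies inside $S$, $a_2$ if it leaves $S$, $a_3$ if it enters $S$, and $a_4$ if it lies outside $S$.

Jäger and Srivastav (2005) used the second formulation, with parameters in $\{0,1\}$, to treat six partitioning problems at once. We allow any fixed non-negative rational parameters.

Ageev et al. (2001) obtained the factor $1/2$ for MAX-k-DIRECTED-CUT by linear programming. Halperin and Zwick (2002) reached 0.644 for $\sigma=1/2$ by semidefinite programming. Jäger and Srivastav (2005) exceeded $1/2$ for $\sigma=0.28,\dots,0.5$, but their guarantee drops below $1/2$ for smaller $\sigma$.

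The undirected problem behaves differently. The method of Raghavendra and Tan (2012) gives about 0.858 also for unbalanced cuts. Austrin and Stanković (2019) proved a numerically matching bound under the Unique Games Conjecture, a proof of which was released by OpenAI (2026). Their bound carries over to directed graphs. See also Du (2026) for a computer-assisted bound on directed cuts under a budget. We know of no published hardness bound that reaches $1/2$.

In this paper we close the gap under the following hypothesis, which is equivalent to $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.

**(H)** *There is a $\gamma>0$ such that 3SAT with $N$ variables cannot be decided in time $2^{O(N^\gamma)}$.*

We also give a short algorithm which attains our bound whenever $a_3=a_4=0$. The results are listed in Table 1.

*Table 1.* Factors valid for all $k$. Each is optimal under (H).

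| $(a_1,a_2,a_3,a_4)$ | Factor | Attained by |
|---|---|---|
| $(0,1,0,0)$, MAX-k-DIRECTED-CUT | $1/2$ | Ageev et al. (2001) |
| $(a,1,0,0)$, $0\le a\le1$ | $1/(2-a)$ | Section 2 |
| $(a,1,0,0)$, $a\ge1$ | $1/a$ | largest out-weights |

The difficulty is that the usual reductions are local. They attach a gadget to each constraint, and a solution can spend its whole budget on a small part of the gadgets, whether or not the formula is satisfiable. This is often avoided by assuming the Small-Set Expansion Hypothesis (Raghavendra et al., 2012; Manurangsi, 2017). Khot (2006) showed that algebraic reductions of subexponential size can also avoid it.

The closest earlier result is due to Khot and Saket (2016). Under (H), they show that it is hard to distinguish bipartite graphs having a set with few neighbors from those in which every set of comparable size has almost all possible neighbors. For directed cuts we need more: the edges from every such set must be spread almost *uniformly*. Our Main Lemma provides this.

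Like Khot, we start from a homogeneous algebraic problem and make it locally checkable by a sum-check. The new step is to arrange the local views in a high-dimensional grid. A satisfying assignment controls all cells by meeting one linear condition per grid line and one further condition per row. For an unsatisfiable formula, each row behaves like an almost independent experiment with a much smaller error probability.

Our reduction takes subexponential time, so we do not obtain NP-hardness. The values of $\sigma$ to which it applies are constant but extremely small.

## 2. The algorithm

Until Section 6 we assume $a_3=a_4=0$ and $a_2>0$. After scaling, $a_2=1$, and we write $a:=a_1$. The payoff of $S$ is

$$\omega_a(S):=a\sum_{i,j\in S}\omega_{ij}+\sum_{i\in S,\,j\notin S}\omega_{ij}.$$

Let OPT be its maximum over $|S|=k$, and put

$$\varrho^*:=\frac1{1+|1-a|}.$$

**Algorithm** *Truncation*

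*Input:* A weighted directed graph, $k$, and the parameter $a$.
*Output:* A set $S$ of $k$ vertices.

1. *The case $a\ge1$.* Output $k$ vertices of largest out-weight. If $a<1$, put $b:=1-a$ and continue.
2. *Relaxation.* By linear programming, maximize $\sum\omega_{ij}\min\{x_i,1-bx_j\}$ over $x\in[0,1]^V$ with $\sum x_i=k$.
3. *Truncation.* Put $y_i^-:=\min\{x_i,\varrho^*\}$ and $y_i^+:=\max\{x_i,\varrho^*\}$.
4. *Size adjusting.* Take a convex combination $y$ of $y^-$ and $y^+$ with $\sum y_i=k$. It exists because $y^-\le x\le y^+$.
5. *Pipage rounding* (Ageev and Sviridenko, 1999). While $y$ has two fractional coordinates, move mass between them until one is integral. Of the two directions take the one with the larger value of $F(y):=\sum\omega_{ij}y_i(1-by_j)$. Output the support of the final vector.

## 3. Computation of the approximation factors

### 3.1. Main result

**Theorem 1 (Main Theorem).** *Let $a\ge0$ be rational.*

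(a) *Algorithm Truncation returns a set with $\omega_a(S)\ge\varrho^*\cdot\mathrm{OPT}$ for every $k$.*

(b) *Assume* (H). *For every $\varrho>\varrho^*$ there is a $\sigma_0>0$ such that, for each rational $\sigma\in(0,\sigma_0]$, no deterministic polynomial-time algorithm achieves the factor $\varrho$ on the instances with $k=\sigma n$.*

Part (b) rests on the following lemma, proved in Sections 4 and 5. For a function $g$ on a finite set, $\bar g$ denotes its uniform average and $\mu(g)$ its average under a distribution $\mu$.

**Lemma 2 (Main Lemma).** *Let $0<\varepsilon<1/2$ and $\gamma>0$. There are a number $\delta\in(0,\varepsilon]$ with $1/\delta\in\mathbb N$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\psi$ with $N$ variables, $N$ sufficiently large, it computes in time $2^{O(N^\gamma)}$ finite sets $U,W$ and a rational distribution $\mu_w$ on $U$ for each $w\in W$, such that:*

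(a) *If $\psi$ is satisfiable, there is a set $U_0\subseteq U$ with $|U_0|\le\varepsilon|U|$ such that $\mu_w(U_0)=1$ for at least $\delta|W|$ elements $w$.*

(b) *If $\psi$ is unsatisfiable, then for every $g:U\to[0,1]$ at most $\delta^2|W|$ elements $w$ satisfy $|\mu_w(g)-\bar g|>4\varepsilon$.*

### 3.2. Analyzing the algorithm

We prove Theorem 1(a). For $a\ge1$, the payoff of a set lies between its total out-weight and $a$ times that weight. So step 1 achieves $1/a$.

Let $a<1$. Then $1-b\varrho^*=\varrho^*$. Fix an edge $(i,j)$ and put $r:=x_i$ and $r':=1-bx_j$. We have

$$y_i^-(1-by_j^-)=\min\{r,\varrho^*\}\max\{r',\varrho^*\},\qquad y_i^+(1-by_j^+)=\max\{r,\varrho^*\}\min\{r',\varrho^*\}.$$

Both products are at least $\varrho^*\min\{r,r'\}$. The pairs of non-negative numbers whose product is at least a given value form a convex set. Hence also $y_i(1-by_j)\ge\varrho^*\min\{r,r'\}$.

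The objective of step 2 and the function $F$ both equal $\omega_a$ at integral points. Summing over the edges therefore gives $F(y)\ge\varrho^*\cdot\mathrm{OPT}$. When an amount of mass is moved from $j$ to $i$, $F$ is a quadratic in this amount with leading coefficient $b(\omega_{ij}+\omega_{ji})\ge0$. So step 5 does not decrease $F$. □

### 3.3. Analyzing the hard instances

We derive Theorem 1(b) from Lemma 2. Let $1/\varepsilon\ge4$ be an integer. Apply the lemma with $\varepsilon^2$ in place of $\varepsilon$ and with the $\gamma$ of (H). Then $U_0$ has density at most $\varepsilon^2$, and the tolerance in part (b) is at most $\varepsilon$. Put $\sigma_0:=\delta/3$ and let $\sigma=\sigma_1/\sigma_2\le\sigma_0$ with $\sigma_1,\sigma_2\in\mathbb N$.

Both parts of the lemma survive if all elements of $W$ are copied equally often. The same is true for $U$, if the probability of an element is shared evenly among its copies. Put $k:=\sigma_1|U||W|/\varepsilon$, using the original sizes. Then make copies so that

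$$|W|=k/\delta,\qquad |U|=\begin{cases}\varepsilon k,&a\le1,\\ k/\varepsilon,&a>1.\end{cases}$$

The graph consists of $W$, $U$, a sink $o$, and enough isolated vertices to give $n=k/\sigma$. The edge $(w,u)$ has weight $\mu_w(u)/k$. If $a\le1$, each $u\in U$ also has an edge to $o$ of weight $b/|U|$, where $b=1-a$.

If $\psi$ is satisfiable, call $w$ *good* when $\mu_w(U_0)=1$. There are at least $k$ good elements.

If $\psi$ is unsatisfiable, let $|S|\le k$ and $\tau:=|S\cap U|/|U|$. Then all but $\delta^2|W|\le\varepsilon k$ elements $w$ satisfy

$$|\mu_w(S\cap U)-\tau|\le\varepsilon. \tag{1}$$

*Case 1: $a\le1$.* For satisfiable $\psi$, take $U\setminus U_0$ and fill it up to $k$ vertices with good elements. The edges to $o$ pay at least $b(1-\varepsilon)$. The good elements pay at least $1-\varepsilon$, since all their edges leave the set. So $\mathrm{OPT}\ge(1+b)(1-\varepsilon)$.

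For unsatisfiable $\psi$, (1) gives

$$\omega_a(S)\le b\tau+\frac1k\sum_{w\in S\cap W}\bigl(1-b\mu_w(S\cap U)\bigr)\le b\tau+(1-b\tau+\varepsilon)+\varepsilon=1+2\varepsilon.$$

*Case 2: $a>1$.* For satisfiable $\psi$, take $U_0$, which has at most $\varepsilon k$ vertices, and fill it up with good elements. This gives $\mathrm{OPT}\ge a(1-\varepsilon)$.

For unsatisfiable $\psi$ we have $\tau\le\varepsilon$, and (1) gives

$$\omega_a(S)=\frac1k\sum_{w\in S\cap W}\bigl(1+(a-1)\mu_w(S\cap U)\bigr)\le1+3\varepsilon(a-1).$$

In both cases the quotient of the two bounds tends to $\varrho^*$ as $\varepsilon\to0$. Choose $\varepsilon$ so that it is less than $\varrho$. A polynomial-time algorithm with factor $\varrho$ would then decide $\psi$ in time $2^{O(N^\gamma)}$, contrary to (H). □

## 4. The construction

### 4.1. The parameters

Fix a prime $q\ge2/\varepsilon$, and put $\mathbb F:=\mathbb F_q$ and $c_0:=\lceil2/\gamma\rceil$. For an integer $h\ge2$ define

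$$R:=2^h,\quad d:=6hc_0,\quad p:=2d,\quad s:=pR,\quad D:=3p+2.$$

Since $R$ is exponential in $h$ and $D$ is linear, we can fix $h$ with

$$\varepsilon(R-2)\ge3D+4. \tag{2}$$

Next fix an integer

$$t\ge\max\{q^R,\ 12\varepsilon^{-2}((D+1)\ln q+1)\} \tag{3}$$

and put

$$L:=t^{D-1},\qquad\delta:=q^{-(D+1)L},\qquad\eta:=\min\Bigl\{2^{-t^D},\ \frac{\delta^3}{3t^{D+3}}\Bigr\}.$$

The last parameter is an integer $T$. Put $m:=DT$ and $\zeta:=(1-2^{-s})^{\lfloor T/s\rfloor}$. We choose $T$ so large that $\zeta\le\eta$ and that Lemmas 6 and 8 below hold. None of these parameters depends on $\psi$ or $N$.

Finally let $\kappa:=\lceil(N+1)^{1/c_0}\rceil$ and $\Omega:=\mathbb F^\kappa$. We assume that $N$ is so large that $\kappa>tm$.

### 4.2. A gap for the rank

The following lemma is a version of the moment-matrix reduction of Guruswami et al. (2026). Related rank arguments appear in Khot and Saket (2017) and Huang (2015). We include a proof because we need the exponential dependence on $h$ over every prime field.

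**Lemma 3.** *One can compute in polynomial time a linear space $\mathcal X$ of $\kappa^d\times\kappa^d$ matrices over $\mathbb F$ with the following properties. If $\psi$ is satisfiable, $\mathcal X$ contains a matrix of rank 1. Otherwise every nonzero matrix in $\mathcal X$ has rank at least $R$.*

**Proof:** Consider the functions $\{0,1\}^N\to\mathbb F$ of degree at most $12h$. Let $\mathcal L$ range over the linear functionals on this space with $\mathcal L(1_K)=0$ for every subcube $K$ of codimension at most $12h$ on which some clause is identically false. Write $x_I:=\prod_{i\in I}x_i$. Let $\mathcal X$ consist of the matrices $(\mathcal L(x_Ix_J))_{|I|,|J|\le6h}$, padded with zeros. This is possible since $(N+1)^{6h}\le\kappa^d$. Evaluation at a satisfying assignment gives a matrix of rank 1.

Let $\psi$ be unsatisfiable and $\mathcal L\ne0$. Take a smallest set $I$ with $\mathcal L(x_I)\ne0$.

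*Case 1: $|I|>3h$.* Use the rows $J$ and the columns $I\setminus J'$, where $J,J'\subseteq I$ have size $\lfloor|I|/2\rfloor$. By minimality of $I$, the entry is nonzero exactly when $J=J'$. So the rank is at least $\binom{|I|}{\lfloor|I|/2\rfloor}\ge2^h$.

*Case 2: $|I|\le3h$.* Call a subcube $K$ of codimension at most $6h$ *active* if $\mathcal L(1_K)\ne0$. On the indicators of pairwise disjoint active subcubes, the form $(f,f')\mapsto\mathcal L(ff')$ is diagonal and nonsingular. So it suffices to find $2^h$ such subcubes.

Let $K$ be active with codimension at most $6h-3$. For every $i$, linearity gives a value $y_i$ for which $K\cap\{x_i=y_i\}$ is active. The assignment $y$ falsifies some clause. Split $K$ according to the variables of that clause. Some part $K'$ is active, and it is not the part on which the clause is false. So on $K'$ one of these variables $x_i$ differs from $y_i$.

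Thus $K$ contains the disjoint active subcubes $K'$ and $K\cap\{x_i=y_i\}$, whose codimension is larger by at most 3. Start from the subcube $\{x_I=1\}$ and apply this $h$ times. □

### 4.3. Labels

We view a $\kappa^d\times\kappa^d$ matrix as a bilinear form on $\Omega^{\otimes d}$, that is, as a $p$-linear form $X$ on $\Omega$. Let $e_1,\dots,e_\kappa$ be the standard basis. Writing $\mathcal X$ as the kernel of a square matrix, we obtain a $2p$-linear form $M$ such that $X\in\mathcal X$ if and only if

$$\sum_{i_1,\dots,i_p}M(y,e_{i_1},\dots,e_{i_p})\,X(e_{i_1},\dots,e_{i_p})=0\quad\text{for all }y\in\Omega^p. \tag{4}$$

We make (4) local by recording partial sums, as in the sum-check of Lund et al. (1992).

A *label* on a subspace $A\subseteq\Omega$ is a tuple $\lambda=(X,Y_1,\dots,Y_p)$ of multilinear maps

$$X:A^p\to\mathbb F,\qquad Y_j:A^{p+2j-2}\to\mathbb F^{\kappa\times\kappa}.$$

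These maps are its *components*. Write $\mathbf v_j:=(y,v_1,v_1',\dots,v_j,v_j')$ with $y\in A^p$. The label is *valid* if, for all arguments from $A$,

$$\begin{aligned}\operatorname{tr}Y_1(\mathbf v_0)&=0,\\ v_j^{\top}Y_j(\mathbf v_{j-1})\,v_j'&=\operatorname{tr}Y_{j+1}(\mathbf v_j)\qquad(1\le j<p),\\ v_p^{\top}Y_p(\mathbf v_{p-1})\,v_p'&=M(y,v_1,\dots,v_p)\,X(v_1',\dots,v_p').\end{aligned} \tag{5}$$

The labels form a vector space $\Lambda(A)$, and the valid ones form a subspace $\Lambda_0(A)$. Restrictions of valid labels are valid.

For $A=\Omega$, the last two lines of (5) determine $Y_p,\dots,Y_1$ from $X$, and the first line then becomes (4). Hence

$$\lambda\mapsto X\ \text{ is an isomorphism from }\Lambda_0(\Omega)\text{ onto }\mathcal X. \tag{6}$$

The *rank* of a label on $A$ is the rank of $X$ as a bilinear form on $A^{\otimes d}$. A label is *small* if it is nonzero and has rank less than $R$. Define

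$$\Delta_X:=\det\bigl(X(z_i,z_j')\bigr)_{1\le i,j\le R},\qquad z_i,z_j'\in A^d.$$

This is a multilinear form in $2dR=s$ vectors. Since pure tensors span $A^{\otimes d}$, it vanishes identically exactly when the rank is less than $R$.

### 4.4. The grid

The elements of $\{1,\dots,t\}^D$ are called *cells*. A *line* consists of the $t$ cells obtained by fixing all coordinates but one. It is a *row* if the first coordinate is the free one. There are $DL$ lines and $L$ rows.

**Algorithm** *Grid*

1. *The set $U$.* It consists of all pairs $(A,\varphi)$, where $A\subseteq\Omega$ has dimension $m$ and $\varphi$ is a linear functional on $\Lambda(A)$.

2. *The set $W$.* An element $w$ is any choice of the following data.
   - Matrices $Z_{i,j}\in\mathbb F^{\kappa\times T}$ for $1\le i\le D$, $1\le j\le t$, whose $tm$ columns are linearly independent. For a cell $c$, let $A_c$ be the column span of $Z_{1,c_1},\dots,Z_{D,c_D}$. For a line $\ell$, let $B_\ell$ be the span of the $D-1$ matrices given by its fixed coordinates.
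   - For each line $\ell$, a linear functional $\varphi_\ell$ on $\Lambda(B_\ell)$.
   - For each row $\ell$, a tensor $\alpha_\ell\in B_\ell^{\otimes d}$.

3. *The distribution $\mu_w$.* Choose a cell $c$ uniformly and let $\ell$ be its row. Independently choose a uniform $\beta\in B_\ell^{\otimes d}$ and a uniform functional $\varphi^\perp$ on $\Lambda(A_c)$ vanishing on $\Lambda_0(A_c)$. Output $(A_c,\varphi)$, where for $\lambda=(X,Y_1,\dots,Y_p)$

$$\varphi(\lambda):=\sum_{\ell'\ni c}\varphi_{\ell'}(\lambda|_{B_{\ell'}})+X(\alpha_\ell,\beta)+\varphi^\perp(\lambda). \tag{7}$$

Reusing a few random functionals in many queries goes back to Samorodnitsky and Trevisan (2000). A rank-one perturbation, such as the middle term of (7), is a known way to suppress forms of high rank; see Khot and Saket (2017).

The subspaces have constant dimension, so their label spaces have dimension $O(\kappa^2)$. Validity can be checked on basis vectors. Hence $U$, $W$ and all $\mu_w$ are computed in time $q^{O(\kappa^2)}=2^{O(N^\gamma)}$.

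The sizes of the spaces in step 2 do not depend on the matrices $Z_{i,j}$. So for uniform $w$ these matrices are uniform subject to linear independence, and given them, all $\varphi_\ell$ and $\alpha_\ell$ are independent and uniform.

## 5. Proof of main Lemma 2

### 5.1. Two auxiliary lemmas

The maps in this subsection take values in an arbitrary finite vector space over $\mathbb F$.

**Lemma 4.** *Let $f$ be a nonzero multilinear map with at most $s$ arguments from a space $A$.*

(a) *At uniform arguments, $f$ is nonzero with probability at least $2^{-s}$.*

(b) *A uniform subspace $B\subseteq A$ of any given dimension at least $T$ satisfies $f|_B=0$ with probability at most $\zeta$.*

**Proof:** (a) Fix the arguments one at a time. A nonzero linear map vanishes on at most half of its domain.

(b) Draw $T$ independent uniform vectors, and then a uniform subspace of the given dimension containing them. By symmetry this subspace is uniform. Apply (a) to $\lfloor T/s\rfloor$ disjoint groups of the vectors. □

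We use the linearity test of Blum et al. (1993) in the following form (see also Ben-Or et al., 2008). If a map between finite abelian groups violates $f(x+x')=f(x)+f(x')$ with probability $\theta<1/6$, then it differs from a homomorphism on at most a $2\theta$ fraction of the points. Thus the bound $6\theta$ holds for every $\theta$. Since $q$ is prime, additive maps are linear.

**Lemma 5.** *For every $r$ there is a constant $C_r$, depending only on $r$, with the following property. If a map $f$ on $\Omega^r$ violates additivity in each single argument with probability at most $\theta$, then it differs from a multilinear map on at most a $C_r\theta$ fraction of $\Omega^r$.*

**Proof:** Take $C_1=6$. For $r>1$, correct $f$ in the first argument for every choice of the others. This changes at most a $6\theta$ fraction of the values. The new map violates additivity in any other argument with probability at most $\theta+3\cdot6\theta=19\theta$.

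Regard it as a function of $r-1$ arguments whose values are linear maps. Distinct linear maps differ on at least half of their domain, so this function violates additivity with probability at most $38\theta$. By induction $C_r=6+38C_{r-1}$ works. □

### 5.2. Lemma 2, Part (a)

By Lemma 3 and (6), there is a valid label $\lambda^*$ on $\Omega$ whose first component is $X^*(\alpha,\beta)=\xi(\alpha)\xi'(\beta)$, with nonzero linear forms $\xi,\xi'$. Put

$$U_0:=\{(A,\varphi):\varphi(\lambda^*|_A)=0\}.$$

By Lemma 4(b), its density is at most $1/q+\zeta\le\varepsilon$.

Consider the $DL$ conditions $\varphi_\ell(\lambda^*|_{B_\ell})=0$ and the $L$ conditions $\xi(\alpha_\ell)=0$. Given the matrices $Z_{i,j}$, they are independent, and each has probability at least $1/q$. So at least a $\delta$ fraction of $W$ satisfies them all. For such $w$, all three terms of (7) vanish at $\lambda^*|_{A_c}$. Hence $\mu_w(U_0)=1$. □

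### 5.3. Small labels rarely agree

The next proof uses the idea of Impagliazzo et al. (2012) to condition on a common restriction and then take a plurality vote.

**Lemma 6.** *Let $\psi$ be unsatisfiable, and let $T$ be sufficiently large in terms of $\eta,q,p,R$. For every $m$-dimensional $A\subseteq\Omega$, let $\pi_A$ be a non-negative function on $\Lambda_0(A)$ with sum at most 1. Choose a uniform subspace $B$ of dimension $m-T$, and independent uniform $m$-dimensional subspaces $A,A'\supseteq B$. Then*

$$\mathbb E\sum\pi_A(\lambda)\pi_{A'}(\lambda')\le\eta,$$

*where the sum is over the pairs for which $\lambda|_B=\lambda'|_B$ and this restriction is small.*

**Proof:** Suppose not. Below, $o(1)$ denotes a quantity tending to 0 as $T\to\infty$, uniformly in $N$ and in the functions $\pi_A$.

Given $A$, the subspace $B$ is uniform in $A$. By Lemma 4(b), applied to $\Delta_X$, the pairs in which $\lambda$ or $\lambda'$ has rank at least $R$ contribute at most $2\zeta=o(1)$. So we may assume that every $\pi_A$ is supported on small labels and that the expectation is at least $\eta/2$.

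Read $\pi_A$ as the law of a random label $\lambda$, with no label drawn on the remaining probability. Then $\mathbb E_B\sum_\nu\Pr(\lambda|_B=\nu\mid B)^2\ge\eta/2$. Put $\tau:=\eta/4$. For at least a $\tau$ fraction of the subspaces $B$ there is a label $\nu_B$ such that the event

$$\mathcal E:\quad\lambda|_B=\nu_B$$

has probability at least $\tau$ given $B$. Call these subspaces *popular*.

*Step 1: a plurality vote predicts the label.* Consider one component $f$ of $\lambda$, with $r$ arguments. Given a popular $B$, draw $A$, $\lambda$ and a uniform $z\in A^r$. Let $\tilde f(z)$ be a most likely value of $f(z)$ given $B$, $z$ and $\mathcal E$. Set it to 0 if this condition has probability 0. This defines a function on $\Omega^r$, depending on $B$. Put

$$\iota(B,z):=\Pr\bigl(\mathcal E\text{ and }f(z)\ne\tilde f(z)\mid B,z\bigr).$$

Given $(B,z)$, draw an independent copy $(A',\lambda')$ of $(A,\lambda)$. Both copies satisfy $\mathcal E$ and have different values at $z$ with probability at least $\Pr(\mathcal E\mid B,z)\,\iota(B,z)\ge\iota(B,z)^2$.

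Let $B^+:=B+\operatorname{span}z$. In the event just described, $f-f'$ is nonzero on $B^+$ and zero on $B$. Now let $B$ be uniform. Given $(B,z)$, the spaces $A,A'$ are independent uniform superspaces of $B^+$. So, given $B^+,A,\lambda,A',\lambda'$, the space $B$ is uniform in $B^+$. Lemma 4(b) yields $\mathbb E[1_{B\text{ popular}}\,\iota^2]\le\zeta$.

Apply Cauchy–Schwarz and sum over the $p+1$ components. We find one popular $B$ such that, for every component,

$$\Pr\bigl(f(z)\ne\tilde f(z)\mid\mathcal E\bigr)\le(p+1)\sqrt\zeta/\tau^2=o(1). \tag{8}$$

We fix this $B$.

*Step 2: vectors from $A$ are almost uniform in $\Omega$, even given $\mathcal E$.* Let $r\le s$, and take a subset of $\Omega^r$ of density $\rho$. Let $\rho(A)$ be its density inside $A^r$.

Draw a uniform $A\supseteq B$ and $2r$ uniform vectors of $A$. They are linearly independent modulo $B$ except with probability $q^{2s-T}$. When they are, by symmetry they are uniform among all such tuples in $\Omega$. The same statements hold for $2r$ uniform vectors of $\Omega$. So the two laws have total variation distance at most $q^{2s-T}$. Expanding the square gives $\mathbb E(\rho(A)-\rho)^2\le3q^{2s-T}$. Therefore

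$$\bigl|\mathbb E[\rho(A)\mid\mathcal E]-\rho\bigr|\le\sqrt{3q^{2s-T}/\tau}=o(1). \tag{9}$$

*Step 3: a global label.* Every label that can be drawn satisfies three kinds of identities: additivity in each argument, the equations (5), and $\Delta_X=0$. Each identity involves at most $s$ vectors and at most $R^2$ values of components. If the vectors are uniform, then each of these values is taken at a uniform tuple. By (8) and (9), the functions $\tilde f$ satisfy each identity with probability $1-o(1)$ at uniform vectors of $\Omega$.

By Lemma 5 there is a label $\lambda^*$ on $\Omega$ whose components differ from the functions $\tilde f$ on an $o(1)$ fraction of the points. It satisfies (5) and $\Delta_{X^*}=0$ with probability $1-o(1)$. These equations are multilinear, so for large $T$ they hold identically by Lemma 4(a).

Finally, every drawn label is nonzero. So, given $\mathcal E$, some fixed component is nonzero with probability at least $1/(p+1)$. By Lemma 4(a), (8) and (9), that component of $\lambda^*$ is nonzero on at least a $2^{-s}/(p+1)-o(1)$ fraction of the points.

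Thus $\lambda^*$ is valid and small. By (6), $\mathcal X$ contains a nonzero matrix of rank less than $R$. This contradicts Lemma 3. □

### 5.4. The subspaces of the cells are almost independent

This subsection does not involve $\psi$. Let $Z=(Z_1,\dots,Z_j)$ consist of independent uniform $\kappa\times T$ matrices, and let $P\in\mathbb F^{\kappa\times r}$. A *cylinder function* is a product

$$\Phi(P,Z)=\prod_{i=1}^jh_i(P,Z),$$

where $h_i$ takes values in $[-1,1]$ and does not depend on $Z_i$. Such products, and their treatment by repeated Cauchy–Schwarz, come from Babai et al. (1992).

Let $P$ and $C\in\mathbb F^{jT\times r}$ be uniform and independent of $Z$. Define $\operatorname{err}_j(r)$ as the supremum, over all $\kappa$ and all cylinder functions, of

$$|\mathbb E\,\Phi(ZC,Z)-\mathbb E\,\Phi(P,Z)|.$$

It is non-decreasing in $r$.

**Lemma 7.** (a) *Every cylinder function satisfies*

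$$\mathbb E_Z\bigl(\mathbb E_C\Phi(ZC,Z)-\mathbb E_P\Phi(P,Z)\bigr)^2\le3\operatorname{err}_j(2r).$$

(b) *For fixed $j$ and $r$, $\operatorname{err}_j(r)\to0$ as $T\to\infty$.*

**Proof:** (a) Expand the square using independent copies $C'$ and $P'$. Products of cylinder functions are cylinder functions. So both $\mathbb E\,\Phi(ZC,Z)\Phi(ZC',Z)$ and $\mathbb E\,\Phi(ZC,Z)\Phi(P',Z)$ are within $\operatorname{err}_j(2r)$ of $\mathbb E\,\Phi(P,Z)\Phi(P',Z)$.

(b) Write $ZC=Z'C'+Z_jC_j$, where now $Z'=(Z_1,\dots,Z_{j-1})$. The matrix $C_j$ has rank $r$ except with probability $q^{r-T}$. Fix such a $C_j$. If $j=1$, then $ZC$ is uniform and $\Phi$ does not depend on $Z$. Hence $\operatorname{err}_1(r)\le2q^{r-T}$.

Let $j>1$. Multiplying $Z_j$ by a fixed invertible matrix preserves its law and the class of cylinder functions. So we may assume $Z_j=(Q,Q')$ and $Z_jC_j=Q$. Then $P:=Z'C'+Q$ is uniform and independent of $(Q',Z',C')$. Fix $P$ and $Q'$, and put

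$$\Psi(P',Z'):=\prod_{i<j}h_i\bigl(P,Z',(P-P',Q')\bigr).$$

This is a cylinder function on $j-1$ matrices. The two expectations to be compared are

$$\mathbb E_{Z'}\bigl[h_j\,\mathbb E_{C'}\Psi(Z'C',Z')\bigr]\quad\text{and}\quad\mathbb E_{Z'}\bigl[h_j\,\mathbb E_{P'}\Psi(P',Z')\bigr].$$

By (a) and Cauchy–Schwarz,

$$\operatorname{err}_j(r)\le2q^{r-T}+\sqrt{3\operatorname{err}_{j-1}(2r)}.$$

The claim follows by induction on $j$. □

**Lemma 8.** *Let $T$ be sufficiently large in terms of $\eta,q,D$. Let $f:\mathbb F^{\kappa\times m}\to[-1,1]$ have mean zero and satisfy $f(ZJ)=f(Z)$ for every invertible $m\times m$ matrix $J$. Let $h_1,\dots,h_D$ take values in $[-1,1]$, where $h_i(Z)$ does not depend on $Z_i$. Then*

$$\Bigl|\mathbb E\,f(Z)\prod_{i=1}^Dh_i(Z)\Bigr|\le\eta.$$

**Proof:** Fix $r$ with $q^{-r/2}\le\eta/2$. Write $Z=(Z',Q,Q')$, where $Q$ consists of the first $r$ columns of $Z_D$. The substitution $Q\mapsto Q+Z'C'$ preserves $f$, $h_D$ and the law of $Z$. So we may replace $\prod_{i<D}h_i$ by

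$$\mathbb E_{C'}\prod_{i<D}h_i(Z',Q+Z'C',Q').$$

Apply Lemma 7(a) for fixed $Q,Q'$. Replacing $Z'C'$ by a uniform matrix changes the expectation by at most $\sqrt{3\operatorname{err}_{D-1}(2r)}$, which is at most $\eta/2$ for large $T$. After this replacement only $f$ depends on $Q$. So the remaining expectation is at most $\mathbb E|\mathbb E_Qf|$ in absolute value.

The Fourier coefficients of $f$, indexed by $\Gamma\in\mathbb F^{\kappa\times m}$, satisfy $\hat f(0)=0$ and $\hat f(\Gamma J)=\hat f(\Gamma)$. Averaging over $Q$ keeps the indices $\Gamma$ that vanish in $r$ specified columns. A uniform $J$ maps a nonzero row to a uniform nonzero row. So at most a $q^{-r}$ fraction of each nonzero orbit is kept. By Parseval's identity, $\mathbb E(\mathbb E_Qf)^2\le q^{-r}\le(\eta/2)^2$. □

**Lemma 9.** *Let $g_0$ map the $m$-dimensional subspaces of $\Omega$ to $[0,1]$. For uniform $w\in W$,*

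$$\Pr\Bigl(\Bigl|t^{-D}\sum_cg_0(A_c)-\bar g_0\Bigr|>\varepsilon\Bigr)\le\delta^3.$$

**Proof:** First let the $Z_{i,j}$ be independent and uniform, with no further condition. Put $f(Z):=g_0(\operatorname{span}Z)-\bar g_0$ if $Z$ has rank $m$, and $f(Z):=0$ otherwise. Let $f_c$ be the value of $f$ at the matrices of the cell $c$.

Take a nonempty set of cells and one cell $c$ in it. Fix all matrices that do not belong to $c$. Every other cell differs from $c$ in some coordinate $i$, and its value does not depend on $Z_{i,c_i}$. By Lemma 8, the product of the values over the set has expectation at most $\eta$ in absolute value. Hence, for either sign,

$$\mathbb E\prod_c\Bigl(1\pm\frac\varepsilon2f_c\Bigr)\le1+2^{t^D}\eta\le2.$$

We have $1+x\ge\exp(x-x^2)$ for $|x|\le1/2$. So Markov's inequality gives

$$\Pr\Bigl(\Bigl|\sum_cf_c\Bigr|>\varepsilon t^D\Bigr)\le4\exp(-\varepsilon^2t^D/4).$$

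Since $\kappa>tm$, all columns are linearly independent with probability at least $1/2$. Conditioning on this at most doubles the bound. By (3), $8\exp(-\varepsilon^2tL/4)\le\delta^3$. □

### 5.5. Lemma 2, Part (b)

Let $\psi$ be unsatisfiable and $g:U\to[0,1]$. Fix a nontrivial additive character $\chi$ of $\mathbb F$ and expand

$$g(A,\varphi)=\sum_{\lambda\in\Lambda(A)}\hat g_A(\lambda)\,\chi(\varphi(\lambda)),\qquad\sum_\lambda|\hat g_A(\lambda)|^2\le1.$$

Put $g_0(A):=\hat g_A(0)$. Then $\bar g_0=\bar g$.

Choose $w\in W$ uniformly. Its *frame* consists of the matrices $Z_{i,j}$ and the functionals of all lines that are not rows. For a cell $c$, let $\vartheta_c$ be the part of the sum in (7) that comes from these lines. If $\ell$ is the row of $c$ and $\nu\in\Lambda(B_\ell)$, define

$$G_c(\nu):=\sum_{\lambda\in\Lambda_0(A_c),\ \lambda|_{B_\ell}=\nu}\hat g_{A_c}(\lambda)\,\chi(\vartheta_c(\lambda)),\qquad G_\ell(\nu):=\frac1t\sum_{c\in\ell}G_c(\nu).$$

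These numbers depend only on the frame. The $G_c(\nu)$ are the Fourier coefficients of the $[0,1]$-valued function

$$\varphi_\ell\mapsto\mathbb E_{\varphi^\perp}\,g(A_c,\varphi_\ell+\vartheta_c+\varphi^\perp),$$

where $\varphi_\ell$ acts through restriction to $B_\ell$. So, for every frame,

$$G_c(0)\in[0,1],\qquad\sum_\nu|G_c(\nu)|^2\le1. \tag{10}$$

For cells $c,c'$ in a common row put

$$K_{cc'}:=\sum_{\nu\text{ small}}G_c(\nu)\overline{G_{c'}(\nu)}.$$

Call the frame *regular* if $|G_c(0)-g_0(A_c)|\le1/t$ for all cells, and $|K_{cc'}|\le1/t$ for all distinct cells in a common row.

*Step 1: almost every frame is regular.* The space $A_c$ is a direct sum of $D$ blocks, one for each of its matrices. A component of a label is determined by its values on tuples whose vectors each lie in one block. It has fewer than $D-1$ arguments, so each such tuple misses one of the blocks $2,\dots,D$.

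Thus a label on $A_c$ is determined by its restrictions to the spaces $B_{\ell'}$, where $\ell'$ runs over the lines through $c$ other than the row. By duality, given the matrices, $\vartheta_c$ is a uniform functional on $\Lambda(A_c)$. Two distinct cells of a row share no other line, so $\vartheta_c$ and $\vartheta_{c'}$ are independent.

Orthogonality of characters now gives

$$\mathbb E|G_c(0)-g_0(A_c)|^2=\mathbb E\sum_{\lambda\in\Lambda_0(A_c)\setminus\{0\},\ \lambda|_{B_\ell}=0}|\hat g_{A_c}(\lambda)|^2\le\zeta,$$

by Lemma 4(b). In the same way,

$$\mathbb E|K_{cc'}|^2=\mathbb E\sum|\hat g_{A_c}(\lambda)|^2\,|\hat g_{A_{c'}}(\lambda')|^2,$$

where the sum is over valid labels with a common small restriction to $B_\ell$.

The triple $(B_\ell,A_c,A_{c'})$ has the law of the triple in Lemma 6, conditioned on $A\cap A'=B$. This condition has probability at least $1-q^{m+T-\kappa}\ge1/2$. Applying Lemma 6 with $\pi_A=|\hat g_A|^2$ gives $\mathbb E|K_{cc'}|^2\le2\eta$. By Markov's inequality and a union bound,

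$$\Pr(\text{the frame is not regular})\le t^{D+3}(\zeta+2\eta)\le\delta^3. \tag{11}$$

*Step 2: in a regular frame few rows deviate.* Fix a regular frame. Let $g_\ell$ be the average of $g$ under $\mu_w$, given that the chosen cell lies in the row $\ell$. Let $X_\nu$ denote the first component of $\nu$.

In (7), averaging over $\varphi^\perp$ removes all invalid labels. Averaging over $\beta$ removes the labels whose restriction $\nu$ has $X_\nu(\alpha_\ell,\cdot)\ne0$. So

$$g_\ell=\sum_\nu G_\ell(\nu)\,\chi(\varphi_\ell(\nu))\,1[X_\nu(\alpha_\ell,\cdot)=0].$$

By (10) and regularity,

$$\sum_{\nu\text{ small}}|G_\ell(\nu)|^2=\frac1{t^2}\sum_{c,c'\in\ell}K_{cc'}\le\frac2t,\qquad\sum_\nu|G_\ell(\nu)|^2\le1.$$

Taking the expectation over $\varphi_\ell$ and $\alpha_\ell$, and using $t\ge q^R$, we obtain

$$\mathbb E|g_\ell-G_\ell(0)|^2=\sum_{\nu\ne0}|G_\ell(\nu)|^2q^{-\operatorname{rank}\nu}\le\frac2t+q^{-R}\le3q^{-R}.$$

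Call the row *bad* if $|g_\ell-G_\ell(0)|>\varepsilon$. This has probability at most $3q^{-R}/\varepsilon^2\le q^{2-R}$.

Given the frame, $g_\ell$ depends only on $(\varphi_\ell,\alpha_\ell)$. So different rows are independent. By (2),

$$\Pr(\text{at least }\varepsilon L\text{ rows are bad})\le2^Lq^{-\varepsilon(R-2)L}\le q^{-3(D+1)L}=\delta^3. \tag{12}$$

*Step 3: conclusion.* The exceptional events of Lemma 9, (11) and (12) have total probability at most $3\delta^3\le\delta^2$. Outside them,

$$\begin{aligned}|\mu_w(g)-\bar g|&\le\frac1L\sum_{\text{rows }\ell}|g_\ell-G_\ell(0)|+\frac1{t^D}\sum_c|G_c(0)-g_0(A_c)|+\Bigl|\frac1{t^D}\sum_cg_0(A_c)-\bar g\Bigr|\\&\le2\varepsilon+\frac1t+\varepsilon\le4\varepsilon.\end{aligned}$$

This completes the proofs of Lemma 2 and Theorem 1. □

## 6. The final approximation results

Reversing all edges exchanges $a_2$ and $a_3$. Passing from $S$ to $V\setminus S$ reverses the order of $(a_1,a_2,a_3,a_4)$ and replaces $\sigma$ by $1-\sigma$. We combine these two symmetries with Theorem 1.

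### 6.1. MAX-k-DIRECTED-CUT

**Corollary 10.** *Assume* (H). *For every $\varepsilon>0$ there is a $\sigma_0>0$ with the following property. If $\sigma\in(0,1)$ is rational and $\min\{\sigma,1-\sigma\}\le\sigma_0$, then no deterministic polynomial-time algorithm approximates MAX-k-DIRECTED-CUT with $k=\sigma n$ within $1/2+\varepsilon$.*

**Proof:** Take $a=0$ in Theorem 1(b). Applying both symmetries leaves the problem unchanged and replaces $\sigma$ by $1-\sigma$. □

Under (H), therefore, no relaxation or rounding method extends the improvement of Jäger and Srivastav (2005) to a fixed factor above $1/2$ for all $\sigma$.

### 6.2. The general maximization problem

**Corollary 11.** *Let the parameters satisfy $a_1a_4=a_2a_3=0$ and $a_2+a_3>0$. Then the factor*

$$\frac{a_2+a_3}{a_2+a_3+|a_1+a_4-a_2-a_3|}$$

*is achievable in polynomial time for all $k$. Under* (H), *no deterministic polynomial-time algorithm achieves a larger constant for all $k$.*

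**Proof:** By the symmetries we may assume $a_3=a_4=0$. Apply Theorem 1 with $a=a_1/a_2$. □

**Remark 12.** (a) The upper bounds in Section 3.3 hold for all sets with $|S|\le k$. So Theorem 1(b) remains true if the constraint is "at most $k$ vertices".

(b) The reduction is deterministic. If (H) is assumed for bounded-error randomized algorithms, then all our hardness results hold for randomized approximation algorithms as well.

## 7. Questions and open problems

- Is the factor $1/2+\varepsilon$ for MAX-k-DIRECTED-CUT NP-hard? A polynomial-time version of Lemma 2 would suffice. Our construction needs label components with a constant number of arguments, and this forces $\kappa$ to be a power of $N$.
- What is the optimal factor for a moderate value such as $\sigma=0.1$? Our proof gives no information there.
- Can the optimal factors for MAX-k-UNCUT and MAX-k-DIRECTED-UNCUT be determined under (H)? Both have $a_1a_4\ne0$ and lie outside Corollary 11.
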